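# Quasi-Monte Carlo Rates for Generative Models using a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Meier and Briol proved that $n$ quasi-Monte Carlo points, passed through a regular generator, approximate a generative model in maximum mean discrepancy at rate $n^{-1}$, up to logarithms. Their proof combines the Koksma–Hlawka inequality, a multivariate Faà di Bruno formula and the generalised Hölder inequality. We give a proof which uses none of these. The generator is approximated by a combination of indicators of boxes, and once the boxes are sorted by height, a telescoping sum removes one dimension. The argument needs weaker hypotheses and has an explicit constant. It also yields the companion rates for the Wasserstein distance and the Sinkhorn divergence.

## 1 Introduction

Many statistical models can be simulated even though their likelihood cannot be evaluated. Such a model $\mathbb P_\theta$ is typically the law of $G_\theta(u)$, where $u$ is uniform on $[0,1]^s$ and $G_\theta:[0,1]^s\to\mathcal X\subseteq\mathbb R^d$ is called the generator. Inference then compares simulations with data, so its cost depends on how many simulations are needed to represent $\mathbb P_\theta$.

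Niu, Meier and Briol [12] analysed the use of quasi-Monte Carlo (QMC) points as inputs to the generator. Their main result, [12, Theorem 1], improves the Monte Carlo rate $n^{-1/2}$ in maximum mean discrepancy (MMD) to $n^{-1}(\log n)^{\alpha_s}$. The difficulty is to control the integration error of $f\circ G_\theta$ uniformly over smooth functions $f$. Following Basu and Owen [2], they apply the Koksma–Hlawka inequality, expand each mixed derivative of $f\circ G_\theta$ by the Faà di Bruno formula of [3], and estimate the resulting products by Hölder's inequality. We know of no other proof in the literature.

The contribution of this paper is a proof in which $f\circ G_\theta$ is never differentiated. Suppose that the generator is a combination of indicators of boxes anchored at the origin, and add the boxes one at a time, tallest first. Each addition changes $f\circ G_\theta$ only on the new box, and there the indicators of the earlier boxes do not depend on the last coordinate. The change is therefore a composition of the same kind in one dimension fewer, with $f$ replaced by a difference of $f$. Induction and a passage to the limit finish the argument.

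Several ingredients have precedents. The treatment of Hardy–Krause variation through combinations of box indicators is developed in [13, 1]. Sorting boxes along a coordinate is the dimension sweep used to compute volumes of unions of boxes [5], and shortened inclusion–exclusion formulae for orthants appear in [11]. Ressel [14] characterises, through higher-order monotonicity, the functions which turn multivariate distribution functions into distribution functions. This is an order-theoretic relative of our estimate.

Section 2 recalls the setting, Section 3 states the results, and Section 4 concludes. The complete proof of the main theorem consists of Appendices A, B.1 and B.2.

## 2 Background

### 2.1 Generative Models and Their Empirical Approximations

Given points $u_1,\dots,u_n\in[0,1]^s$, let $\mathbb P_\theta^n=\frac1n\sum_{i=1}^n\delta_{G_\theta(u_i)}$, and let $\mathbb Q^m$ be the empirical measure of $m$ observations in $\mathcal X$. Minimum distance estimation and approximate Bayesian computation both evaluate a discrepancy at $(\mathbb P^n_\theta,\mathbb Q^m)$ in place of $(\mathbb P_\theta,\mathbb Q^m)$. We bound the error of this substitution for fixed $\theta$.

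### 2.2 Three Discrepancies

**Maximum Mean Discrepancy.** For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$,
$$\mathrm{MMD}(\mathbb P,\mathbb Q)=\sup_{\|f\|_{\mathcal H_k}\le1}\Big|\int f\,d(\mathbb P-\mathbb Q)\Big|.$$

**Wasserstein Distance.** For a metric $c$, the distance $W_{c,1}(\mathbb P,\mathbb Q)$ is the infimum of $\int c\,d\gamma$ over couplings $\gamma$ of $\mathbb P$ and $\mathbb Q$. When $c$ comes from a norm and first moments are finite, Kantorovich–Rubinstein duality identifies it with the supremum of $|\int f\,d(\mathbb P-\mathbb Q)|$ over functions $f$ on $\mathbb R^d$ that are $1$-Lipschitz for $c$.

**Sinkhorn Divergence.** For $p\ge1$ and $\lambda>0$, let $\bar W(\mathbb P,\mathbb Q)$ be the infimum over couplings of $\int c^p\,d\gamma+\lambda\,\mathrm{KL}(\gamma\,\|\,\mathbb P\otimes\mathbb Q)$. Then
$$S_{c,p,\lambda}(\mathbb P,\mathbb Q)=\bar W(\mathbb P,\mathbb Q)-\tfrac12\bar W(\mathbb P,\mathbb P)-\tfrac12\bar W(\mathbb Q,\mathbb Q).$$

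## 3 Sample Complexity with Quasi-Monte Carlo

**Notation.** For a vector or multi-index, $|\cdot|$ is the $\ell^1$ norm. For $v\subseteq\{1,\dots,s\}$, the operator $\partial_v$ differentiates once in each coordinate of $v$, and $z_v:1_{-v}$ is the point with coordinates $z_j$ for $j\in v$ and $1$ elsewhere. We write $\mathbf 1=(1,\dots,1)$. A kernel on an open set is of class $\mathcal C^{s,s}$ if $\partial^{t,t}k$ exists and is continuous for all $|t|\le s$. The Hardy–Krause variation $V_{\rm HK}$ is recalled in Appendix A.

### 3.1 Point Sets

A *box* is a set $[0,y]=\prod_j[0,y_j]$ with $y\in[0,1]^s$. For a finite signed measure $\mu$ on the cube, let $\|\mu\|_*$ be the supremum of $|\mu(B)|$ over boxes $B$. The star discrepancy of the points is
$$D_n=\|\mu_n\|_*,\qquad \mu_n=\mathrm{Unif}([0,1]^s)-\frac1n\sum_{i=1}^n\delta_{u_i}.$$

The version $D^*$ used in [12] has half-open boxes, and $D_n\le2D^*$. Indeed, $B\cap[0,1)^s$ is a decreasing limit of half-open boxes, while the complement of $[0,1)^s$ has no volume and holds at most a fraction $D^*$ of the points.

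### 3.2 Technical Assumptions

We work under the hypotheses of [12].

**Assumption 1.** The points satisfy $D_n=O(n^{-1}(\log n)^{\alpha_s})$ for some $\alpha_s>0$.

For randomised QMC this holds with probability one. Our estimates are deterministic, so the conclusions then hold with probability one too.

**Assumption 2.** There are $p_1,\dots,p_d\in[1,\infty]$ with $\sum_jp_j^{-1}\le1$ such that, for each $j$:

1. $\partial_{\{1,\dots,s\}}(G_\theta)_j$ is continuous on $[0,1]^s$;
2. $\partial_v(G_\theta)_j(\cdot:1_{-v})$ exists and lies in $L^{p_j}([0,1]^{|v|})$ for every non-empty $v$.

We will only use that these derivatives are integrable. No products of them arise, so the exponents play no role.

### 3.3 Sample Complexity for Maximum Mean Discrepancy

With independent samples and a bounded kernel, the MMD converges at rate $n^{-1/2}$ [8]. The following statement contains the main theorem of [12].

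**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k$ be a $\mathcal C^{s,s}$ kernel on an open set $\mathcal O\supseteq\mathcal X$. Then*
$$\mathrm{MMD}(\mathbb P_\theta,\mathbb P_\theta^n)=O(n^{-1}(\log n)^{\alpha_s}).$$
*If moreover $\mathcal O=\mathbb R^d$ and $\partial^{t,t}k(x,x)\le C_k$ for all $x\in\mathbb R^d$ and $|t|\le s$, then every point set satisfies*
$$\mathrm{MMD}(\mathbb P_\theta,\mathbb P_\theta^n)\le \sqrt{C_k}\;D_n\sum_{r=1}^s\frac{V_{\rm HK}(G_\theta)^r}{r!}.\tag{1}$$

**Corollary 1.** *In the setting of Theorem 1,*
$$|\mathrm{MMD}(\mathbb P_\theta,\mathbb Q^m)-\mathrm{MMD}(\mathbb P^n_\theta,\mathbb Q^m)|=O(n^{-1}(\log n)^{\alpha_s}).$$

Both are proved in Appendix B.2. The uniform bound on the derivatives of $k$ assumed in [12] is not needed for the rate. Inequality (1) holds even without Assumption 2, for any generator of finite variation that is continuous almost everywhere.

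### 3.4 Sample Complexity for the Wasserstein Distance

Independent samples from a compactly supported law on the line give the rate $n^{-1/2}$ [6]. For $d=1$, the next result is [12, Theorem 2], whose original proof is already short. We include it because it is the one-dimensional case of the same estimate.

**Theorem 2.** *Let Assumption 1 hold with $s=1$, let $V_{\rm HK}(G_\theta)<\infty$, and let $c$ come from a norm on $\mathbb R^d$. Then $W_{c,1}(\mathbb P_\theta,\mathbb P^n_\theta)=O(n^{-1}(\log n)^{\alpha_s})$.*

**Corollary 2.** *In the setting of Theorem 2, the same rate holds for $|W_{c,1}(\mathbb P_\theta,\mathbb Q^m)-W_{c,1}(\mathbb P^n_\theta,\mathbb Q^m)|$.*

See Appendix B.3 for the proofs.

### 3.5 Sample Complexity for the Sinkhorn Divergence

For smooth costs on bounded domains, the Monte Carlo rate is again $n^{-1/2}$ [7]. The QMC counterpart is [12, Theorem 3].

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mathcal X$ be compact, and let $c^p$ extend to a $\mathcal C^s$ function on a neighbourhood of $\mathcal X\times\mathcal X$. Then, uniformly over probability measures $\mathbb Q$ on $\mathcal X$,*
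$$|S_{c,p,\lambda}(\mathbb P_\theta,\mathbb Q)-S_{c,p,\lambda}(\mathbb P^n_\theta,\mathbb Q)|=O(n^{-1}(\log n)^{\alpha_s}).$$

The statement in [12] asks that $c$ be infinitely differentiable, while its proof uses this property for the transport cost $c^p$. We place the hypothesis on $c^p$, which admits the squared Euclidean cost. Appendix B.4 gives the proof and explains why nothing is lost by this change.

## 4 Conclusion

All three rates of [12] follow from one inequality for compositions, Theorem 4 below, which rests on a single telescoping identity. The identity also shows where the smoothness requirement comes from: each coordinate of the cube costs one difference of the test function. As in [12], unbounded generators such as the Gaussian quantile map are not covered.

# Appendix

## A Additional Background

A *grid* is a product $Y=Y_1\times\dots\times Y_s$ of finite subsets of $[0,1]$, each containing $0$ and $1$. Let $h$ be a function on $Y$. If $y_j<1$, set $T_jh(y)=h(y)-h(y')$, where $y'$ is $y$ with $y_j$ moved to its successor $y_j^+$ in $Y_j$. If $y_j=1$, set $T_jh(y)=h(y)$.

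The mixed differences of $G:[0,1]^s\to\mathbb R^d$ on $Y$ are $a_y=T_1\cdots T_sG(y)$, and its Hardy–Krause variation is
$$V_{\rm HK}(G)=\sup_Y\sum_{y\in Y\setminus\{\mathbf 1\}}|a_y|.$$
Summing in each coordinate gives $G(u)=\sum_{y\ge u}a_y$ for $u\in Y$. Hence, if $\lceil u\rceil$ is the least grid point that is coordinatewise at least $u$,
$$G_Y(u):=G(\lceil u\rceil)=G(\mathbf 1)+\sum_{y\in Y\setminus\{\mathbf 1\}}a_y1_{[0,y]}(u),\qquad u\in[0,1]^s.\tag{2}$$

The following fact is standard; compare [2, Section 2].

**Lemma 1.** *Under Assumption 2, $G=G_\theta$ is continuous and $V_{\rm HK}(G)<\infty$.*

*Proof.* Let $y\ne\mathbf 1$ and $v=\{j:y_j<1\}$. The fundamental theorem of calculus, valid for any everywhere-defined integrable derivative [15, Theorem 7.21], gives one coordinate at a time
$$a_y=(-1)^{|v|}\int_{\prod_{j\in v}[y_j,y_j^+]}\partial_vG(z_v:1_{-v})\,dz_v.$$
Thus $V_{\rm HK}(G)\le\sum_{v\ne\emptyset}\|\partial_vG(\cdot:1_{-v})\|_{L^1}<\infty$. For a grid containing $u$, identity (2) expresses $G(u)-G(\mathbf 1)$ as the sum over $v$ of the same signed integrals over $\prod_{j\in v}[u_j,1]$. These are continuous in $u$. ∎

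## B Proof of Theoretical Results

### B.1 Preliminary Results

For $f:\mathbb R^d\to\mathbb R$, write $\Delta_af(x)=f(x+a)-f(x)$. Let $M_r(f)$ be the least constant such that
$$|\Delta_{a_1}\cdots\Delta_{a_r}f(x)|\le M_r(f)\,|a_1|\cdots|a_r|\qquad\text{for all }x,a_1,\dots,a_r\in\mathbb R^d.$$
So $M_0$ is the supremum norm and $M_1$ is the Lipschitz constant. We have
$$M_r(\Delta_af)\le|a|\,M_{r+1}(f),\qquad M_r(f)\le\max_{|t|=r}\|\partial^tf\|_\infty\quad\text{if }f\in\mathcal C^r(\mathbb R^d).\tag{3}$$
The first inequality is immediate from the definition. The second follows by iterating $\Delta_af(x)=\int_0^1a\cdot\nabla f(x+\tau a)\,d\tau$.

The next lemma is the key step.

**Lemma 2.** *Let $\mu$ be a finite signed measure on $[0,1]^s$, $s\ge0$. Let $g=x_0+\sum_{i=1}^Na_i1_{B_i}$, where the $B_i$ are boxes, $x_0,a_i\in\mathbb R^d$ and $\sum_i|a_i|\le V$. Then*
$$\Big|\int f(g)\,d\mu\Big|\le\|\mu\|_*\sum_{r=0}^sM_r(f)\frac{V^r}{r!}$$
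*whenever the $M_r(f)$ that appear are finite. If $\mu$ has total mass zero, the same holds with the term $r=0$ deleted.*

*Proof.* We use induction on $s$. For $s=0$ the cube is a single point and the claims are trivial.

For $s\ge1$, write $u=(w,z)\in[0,1]^{s-1}\times[0,1]$ and $B_i=A_i\times[0,b_i]$. Number the boxes so that $b_1\ge\dots\ge b_N$, and put
$$g_i(w)=x_0+\sum_{j<i}a_j1_{A_j}(w),\qquad V_i=\sum_{j<i}|a_j|.$$
Starting from $x_0$, add the terms of $g(u)$ one at a time. The $i$th term has no effect unless $u\in B_i$. In that case $z\le b_i\le b_j$ for all $j<i$, so the sum accumulated so far is $g_i(w)$. Therefore
$$f(g(u))=f(x_0)+\sum_{i=1}^N1_{B_i}(u)\,(\Delta_{a_i}f)(g_i(w)).\tag{4}$$

Integrate (4) against $\mu$. The constant term contributes at most $M_0(f)\|\mu\|_*$ in absolute value, and nothing if $\mu$ has total mass zero. The $i$th summand contributes $\int(\Delta_{a_i}f)(g_i)\,d\mu_i$, where $\mu_i$ is the signed measure on $[0,1]^{s-1}$ given by
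$$\mu_i(E)=\mu\big((E\cap A_i)\times[0,b_i]\big).$$
An intersection of boxes is a box, so $\|\mu_i\|_*\le\|\mu\|_*$. By the induction hypothesis and (3), the summands together contribute at most
$$\|\mu\|_*\sum_{r=0}^{s-1}\frac{M_{r+1}(f)}{r!}\sum_{i=1}^N|a_i|V_i^r\;\le\;\|\mu\|_*\sum_{r=0}^{s-1}M_{r+1}(f)\frac{V^{r+1}}{(r+1)!},$$
since $\sum_i|a_i|V_i^r\le\int_0^Vx^r\,dx$. ∎

**Theorem 4.** *Let $G:[0,1]^s\to\mathbb R^d$ be continuous almost everywhere, with $V=V_{\rm HK}(G)<\infty$. Let $M_1(f),\dots,M_s(f)$ be finite. Then every point set satisfies*
$$\Big|\int_{[0,1]^s}f(G(u))\,du-\frac1n\sum_{i=1}^nf(G(u_i))\Big|\le D_n\sum_{r=1}^sM_r(f)\frac{V^r}{r!}.$$

*Proof.* By (2) and Lemma 2 with $\mu=\mu_n$, the inequality holds with $G_Y$ in place of $G$ on the left. Take grids containing $u_1,\dots,u_n$ with mesh tending to zero. Then $G_Y(u_i)=G(u_i)$, $G_Y\to G$ almost everywhere, and $|G_Y-G(\mathbf 1)|\le V$. Since $f$ is Lipschitz, dominated convergence completes the proof. ∎

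Taking $d=1$ and $f(x)=x$ recovers the Koksma–Hlawka inequality [9] for $G$.

### B.2 Proof of Theorem 1 and Corollary 1

We use one textbook property of kernels [16, Corollary 4.36], as does [12]. If $k$ is a $\mathcal C^{s,s}$ kernel on an open set $\mathcal O$, then each $f\in\mathcal H_k$ belongs to $\mathcal C^s(\mathcal O)$, and
$$|\partial^tf(x)|\le\|f\|_{\mathcal H_k}\sqrt{\partial^{t,t}k(x,x)},\qquad x\in\mathcal O,\ |t|\le s.\tag{5}$$

*Proof.* By Lemma 1, Theorem 4 applies to $G_\theta$. Its left side is $|\int f\,d(\mathbb P_\theta-\mathbb P_\theta^n)|$. Let $\|f\|_{\mathcal H_k}\le1$.

Under the additional hypotheses for (1), inequalities (3) and (5) give $M_r(f)\le\sqrt{C_k}$ for $r\le s$. Taking the supremum over $f$ proves (1).

In general, fix $\chi\in\mathcal C_c^\infty(\mathcal O)$ equal to $1$ on the compact set $G_\theta([0,1]^s)$. Replacing $f$ by $\chi f$, extended by zero, does not change $f\circ G_\theta$. The right side of (5) is bounded on the support of $\chi$, so the product rule and (3) give $M_r(\chi f)\le L$ for $r\le s$, with $L$ independent of $f$. Hence
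$$\mathrm{MMD}(\mathbb P_\theta,\mathbb P^n_\theta)\le L\,e^{V_{\rm HK}(G_\theta)}D_n,$$
and Assumption 1 gives the rate. The corollary is the triangle inequality for the MMD. ∎

### B.3 Proof of Theorem 2 and Corollary 2

*Proof.* A function of bounded variation on $[0,1]$ has at most countably many discontinuities, so Theorem 4 applies. Choose $\kappa$ with $c(x,y)\le\kappa|x-y|$. Any $f$ that is $1$-Lipschitz for $c$ has $M_1(f)\le\kappa$. By duality, $W_{c,1}(\mathbb P_\theta,\mathbb P_\theta^n)\le\kappa V_{\rm HK}(G_\theta)D_n$. The corollary again follows from the triangle inequality. ∎

### B.4 Proof of Theorem 3

The reduction to smooth dual potentials follows [7, 10]. After multiplying by a cut-off, we may assume that $c^p$ is the restriction of some $C\in\mathcal C_c^s(\mathbb R^{2d})$. We use entropic duality for a Lipschitz cost on a compact set [4, Section 2.1]. For probability measures $\alpha,\beta$ on $\mathcal X$,
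$$\bar W(\alpha,\beta)=\max_{f,h\in\mathcal C(\mathcal X)}\Big\{\int f\,d\alpha+\int h\,d\beta-\lambda\iint\big(e^{(f(x)+h(y)-C(x,y))/\lambda}-1\big)\,\alpha(dx)\,\beta(dy)\Big\},\tag{6}$$
and some maximiser satisfies
$$e^{-f(x)/\lambda}=\int e^{-C(x,y)/\lambda}\,e^{h(y)/\lambda}\,\beta(dy)\qquad\text{for all }x\in\mathcal X.\tag{7}$$

*Proof.* Take such a maximiser, and shift $f$ and $h$ by opposite constants so that $\int e^{h/\lambda}d\beta=1$. Then (7) extends $f$ to $\mathbb R^d$ and exhibits $e^{-f/\lambda}$ as an average of the functions $e^{-C(\cdot,y)/\lambda}$. These have a common positive lower bound and uniformly bounded derivatives up to order $s$. Consequently $M_r(f)\le L$ for $r\le s$, with $L$ independent of $\alpha$ and $\beta$.

By (7), the double integral in (6) vanishes at $(f,h)$ whatever the first marginal is. Using this pair as a competitor for $(\alpha',\beta)$ gives
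$$\bar W(\alpha,\beta)-\bar W(\alpha',\beta)\le\int f\,d(\alpha-\alpha').$$
Let $\alpha,\alpha'$ be $\mathbb P_\theta,\mathbb P_\theta^n$ in either order. Lemma 1 and Theorem 4 yield, for every $\beta$,
$$|\bar W(\mathbb P_\theta,\beta)-\bar W(\mathbb P_\theta^n,\beta)|\le\varepsilon_n:=L\,e^{V_{\rm HK}(G_\theta)}D_n.$$
Since $\bar W$ is symmetric, changing one argument at a time gives $|\bar W(\mathbb P_\theta,\mathbb P_\theta)-\bar W(\mathbb P^n_\theta,\mathbb P^n_\theta)|\le2\varepsilon_n$. The two Sinkhorn divergences therefore differ by at most $2\varepsilon_n$, and Assumption 1 gives the rate. ∎

*Remark.* If the metric $c$ itself is smooth, as literally assumed in [12], the conclusion is trivial for every $p$. In that case
$$2c(x,y)=c(x,y)+c(y,x)-c(x,x)-c(y,y)=O(|x-y|^2).$$
By Lemma 1 and (2), $G_\theta$ is continuous and of bounded variation along each axis-parallel segment. The triangle inequality over finer and finer partitions then forces $G_\theta$ to be constant, so $\mathbb P_\theta^n=\mathbb P_\theta$.
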